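\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{a4wide}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\newcommand\RR{\mathbb{R}}
\newcommand\one{\mathbf{1}}
\newcommand\cC{\mathcal{C}}
\newcommand\Id{\mathrm{Id}}
\newcommand\HS{\mathrm{HS}}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\centerline{\large Gibbs conditioning under many constraints}
\vspace{2mm}
\centerline{\large for independent variables with log-concave densities}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract}
Let $X_1,\dots,X_N$ be independent real variables with arbitrary log-concave densities, let $b_1,\dots,b_N$ span $\RR^d$, and condition $S=\sum_jX_jb_j$ to lie in a convex set $\cC$ of positive probability, or to equal an interior point of its support. Let $\theta$ be the Boltzmann multiplier, that is, the gradient at $z=0$ of $-\log P(S\in\cC+z)$, or of minus the log-density in the case of a point. Assume that the variables tilted by $e^{\theta\cdot S}$ exist, and let $\Gamma$ be the $N\times N$ orthogonal projection on the constraints, after these variables are standardized. We prove that if $\max_j\Gamma_{jj}\le c/\log^2(2d)$, then the conditioned law of any subfamily $(X_j)_{j\in A}$ is within Hellinger distance $C(\sum_{i,j\in A}\Gamma_{ij}^2)^{1/2}$ of the tilted product law. The constants are universal, and Gaussian variables attain the bound whenever it is at most one. When the $\Gamma_{jj}$ are comparable, this gives the Gibbs conditioning principle for up to order $N/\log^2N$ constraints, with no other structure required of them. In the same situation the usual tilt, which matches the mean of $S$ to the conditioning point, is valid for $d=o(N^{2/3})$ and may fail at that order.

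\section{Introduction}
\label{sec1}

The Gibbs conditioning principle (GCP) says that a few variables out of a large independent family, conditioned on an atypical value of a sum, are nearly independent with exponentially tilted laws. Cator and Ferrari \cite{CF} proved it for log-concave integer variables that need not have the same law. They condition on one sum, choose the tilt by matching its mean, and impose a hypothesis that excludes condensation. Their proof rests on Efron's stochastic ordering of the canonical measures, and uses neither entropy nor a local limit theorem.

We ask how many constraints log-concavity can sustain. We take independent variables $X_1,\dots,X_N$ with log-concave densities and condition a vector $S$ of $d$ linear statistics to lie in a convex set. Condensation is now measured by the largest fraction $\varepsilon$ of the variance of a statistic $u\cdot S$ that is due to a single tilted variable. One always has $\varepsilon\ge d/N$. Theorem \ref{thm1} says that if $\varepsilon\log^2(2d)$ is small, then the GCP holds with the error of the Gaussian case, up to a universal factor. In particular the error is at most $Ck\varepsilon$ for any $k$ prescribed variables. So $d$ may be almost proportional to $N$.

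For this the tilt must be chosen as Boltzmann defines inverse temperature, by differentiating the logarithm of the probability of the constraint with respect to its level. In the classical regime this is asymptotically the same as matching the mean. Theorem \ref{thm2} and the example after it show that, when $\varepsilon$ is of order $d/N$, the two choices can separate at $d\approx N^{2/3}$ and not before. We treat only variables with densities, so our results do not contain the lattice theorem of \cite{CF}. We do not know whether the factor $\log^2(2d)$ can be removed.

For identically distributed variables, Csisz\'ar \cite{Cs} proved the GCP for a fixed convex set of empirical measures. Diaconis and Freedman \cite{DF} found the rate $k/N$ for one sum, and Dembo and Zeitouni \cite{DZ} studied growing $k$ for convex sets. Gamboa and Venker \cite{GV} consider uniform points of polytopes defined by several linear constraints. Barvinok and Hartigan \cite{BH} use the mean matching, or maximum entropy, product measure to estimate volumes of polytopes with many constraints. For the row and column sums of a matrix, where $d$ is of order $\sqrt N$, conditional limit theorems are due to Chatterjee, Diaconis and Sly \cite{CDS} and to Lyu and Mukherjee \cite{LM}. Arnese and Lacker \cite{AL} show that most small marginals of a log-concave measure whose correlation matrix has bounded norm are close to product measures. We know of no earlier result for prescribed variables and a general system of $N^{1-o(1)}$ constraints.

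It is shown in \cite{CDS} that a $k\times k$ block of a uniform $n\times n$ doubly stochastic matrix has asymptotically independent exponential entries if $k=O(\sqrt n/\log n)$, and the authors ask how large the block can be. Corollary \ref{cor} gives the answer, $k=o(n^{2/3})$.

Efron's theorem is not available for several sums, and we replace it by two estimates. The first bounds the Hessian of minus the log-density of a partial sum, provided enough of its variables have room to move. It uses the variational method of Ball, Barthe and Naor \cite{BBN}; see also \cite{ABBN}. Matrix concentration provides the room if large marginals of the conditioned measure satisfy a Poincar\'e inequality. The second estimate derives that inequality from the Hessian bound, by Helffer's coordinatewise argument \cite{He,Le} and a theorem of E.~Milman \cite{Mi}. Each estimate needs the other. We obtain both by adding Gaussian noise to the constraint and lowering its variance continuously from infinity to zero.

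Section \ref{sec2} contains the statements and two examples. In Section \ref{sec3} we deduce the results from a proposition on smoothed constraints, which is proved in Section \ref{sec4}.

\section{Gibbs conditioning principle}
\label{sec2}

The letters $c,C$ denote positive universal constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{\HS}$ the Hilbert--Schmidt norm, and $\preceq$ the order of quadratic forms. The Hellinger distance is given by $\Hel(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It is at most $\sqrt2$ and dominates the total variation distance.

Let $X_1,\dots,X_N$ be independent real variables with log-concave densities. Let $b_1,\dots,b_N$ span $\RR^d$, put $S:=\sum_jX_jb_j$, and let $q$ be the density of $S$. We call $\cC\subset\RR^d$ a \emph{constraint} in the following two cases, and attach a function $\Pi$ to it:
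\begin{align*}
&\cC\text{ is convex and }P(S\in\cC)>0, &\Pi(z)&:=P(S\in\cC+z);\\
&\cC=\{R\}\text{ with $R$ interior to the support of }S, &\Pi(z)&:=q(R+z).
\end{align*}
In the second case the conditioned law is the normalized restriction of the product density to the affine subspace $\{S=R\}$. By Pr\'ekopa's theorem $-\log\Pi$ is convex, and it is finite near $0$. A \emph{Boltzmann multiplier} of $\cC$ is a subgradient $\theta$ of $-\log\Pi$ at $0$. One always exists, and in the differentiable case
\[
\theta=-\nabla\log\Pi(0).
\]

Let $\theta\in\RR^d$ be such that $Ee^{(\theta\cdot b_j)X_j}<\infty$ for all $j$. Let $X_j^\theta$ be independent variables with laws proportional to $e^{(\theta\cdot b_j)x}P(X_j\in dx)$. Denote their variances by $\sigma_j^2$, put $S^\theta:=\sum_jX^\theta_jb_j$, and define
\begin{align}
\label{gamma}
\Gamma_{ij}:=\sigma_i\sigma_j\;b_i\cdot\Cov(S^\theta)^{-1}b_j,\qquad
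\varepsilon:=\max_j\Gamma_{jj}=\max_j\sup_{u\ne0}\frac{\Var\bigl((u\cdot b_j)X_j^\theta\bigr)}{\Var(u\cdot S^\theta)} .
\end{align}
The matrix $\Gamma$ is an orthogonal projection of rank $d$. For $A\subset[N]:=\{1,\dots,N\}$ write $X_A:=(X_j)_{j\in A}$ and $\Gamma_A:=(\Gamma_{ij})_{i,j\in A}$. The condition that excludes condensation is
\begin{align}
\label{cond}
\varepsilon\,\log^2(2d)\le c_*,
\end{align}
where $c_*>0$ is a sufficiently small universal constant.

\begin{Theorem}[Gibbs conditioning principle]
\label{thm1}
Let $X_1,\dots,X_N$ be independent with log-concave densities, let $\cC$ be a constraint, and let $\theta$ be a Boltzmann multiplier of $\cC$. Assume that $Ee^{(\theta\cdot b_j)X_j}<\infty$ for all $j$ and that \eqref{cond} holds. Then for every $A\subset[N]$,
\begin{align}
\label{main}
\Hel\bigl(P(X_A\in\cdot\mid S\in\cC),\,P(X_A^\theta\in\cdot)\bigr)\;\le\;C\,\|\Gamma_A\|_{\HS}\;\le\;C\,|A|\,\varepsilon .
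\end{align}
\end{Theorem}

For $d=1$ the theorem includes the three events $S>R$, $S<R$ and $S=R$. As in \cite{CF}, one may choose the tilt first: $\theta$ is a Boltzmann multiplier of $\{R\}$ exactly when $R$ is a \emph{mode} of $S^\theta$. If $\varepsilon=O(d/N)$, then \eqref{cond} holds up to $d$ of order $N/\log^2N$.

The Gaussian case shows that \eqref{main} is optimal for every choice of the $b_j$ and of $A$. Take Gaussian $X_j$ and $\cC=\{R\}$. After standardization the two laws in \eqref{main} are centered Gaussian with covariances $\Id-\Gamma_A$ and $\Id$. Their Hellinger affinity is $\prod_\gamma(1-\gamma)^{1/4}(1-\gamma/2)^{-1/2}$, over the eigenvalues $\gamma$ of $\Gamma_A$. Hence their distance is at least $c\min(1,\|\Gamma_A\|_{\HS})$.

Conditioning on the mean of $S^\theta$ instead of its mode adds a second term.

\begin{Theorem}[Mean matching]
\label{thm2}
Let $X_1,\dots,X_N$ be independent with log-concave densities. Let $\theta$ satisfy $Ee^{(\theta\cdot b_j)X_j}<\infty$ for all $j$, and put $R:=ES^\theta$ and $\Xi:=\sum_j\Gamma_{jj}^2\le\varepsilon d$. Assume \eqref{cond} and $\varepsilon\,\Xi\le c_*$. Then for every $A\subset[N]$,
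\[
\Hel\bigl(P(X_A\in\cdot\mid S=R),\,P(X_A^\theta\in\cdot)\bigr)\le C\|\Gamma_A\|_{\HS}+C\sqrt{\|\Gamma_A\|\,\Xi}.
\]
\end{Theorem}

If $\varepsilon=O(d/N)$ and $|A|$ is bounded, this tends to zero for $d=o(N^{2/3})$. That range cannot be enlarged. Take $N=2m^3+1$ exponential variables of mean one. Call one of them $X_0$, and split the others into $2m^2$ blocks of size $m$, with sums $T_i,T'_i$, $1\le i\le m^2$. Impose the $d=m^2+1$ constraints
\[
T_i-T_i'=0\quad(1\le i\le m^2),\qquad mX_0+\sum_i(T_i+T_i')=m+2m^3 .
\]
These hold in the mean with $\theta=0$, and $\varepsilon\le1/m$. Given the first $m^2$ constraints, the $T_i+T_i'$ are independent gamma variables of shape $2m-1$. So the conditioned density of $X_0$ is proportional to
\[
e^{(m-1)x}\,(2m^3+m-mx)_+^{2m^3-m^2-1},\qquad x>0.
\]
It is log-concave and its logarithmic derivative tends to $-1/2$. Thus $X_0$ converges to an exponential variable of mean $2$, while mean matching predicts mean $1$.

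In symmetric problems the Boltzmann multiplier is explicit, as in the following case.

\begin{Corollary}[Doubly stochastic matrices]
\label{cor}
Let $\Delta_{n,k}$ be the total variation distance between $n$ times a $k\times k$ block of a uniform $n\times n$ doubly stochastic matrix and a $k\times k$ matrix of independent exponential variables of mean one. Then $\Delta_{n,k}\le Ck^{3/2}/n$. As $n\to\infty$, $\Delta_{n,k}\to0$ if and only if $k=o(n^{2/3})$.
\end{Corollary}

\section{Smoothed conditioned measures}
\label{sec3}

\paragraph{Standard densities}
A log-concave density on $\RR$ is \emph{standard} if it has mean $0$ and variance $1$. There are universal $a,c_0\in(0,1)$ such that every standard $f$ satisfies
\begin{align}
\label{std}
f\le1,\qquad f\ge c_0\ \text{ on }[-a,a],\qquad f(y)\le Ce^{-c|y|};
\end{align}
see \cite{LV}. The Poincar\'e constant $C_P(\rho)$ of a probability $\rho$ is the best constant in $\Var_\rho F\le C_P(\rho)E_\rho|\nabla F|^2$. For a log-concave law on $\RR$ it is at most $12$ times the variance \cite{Bo}. If $\nu$ is a product of standard laws and $d\rho=L\,d\nu$, tensorization gives
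\begin{align}
\label{hel}
\Hel(\rho,\nu)^2\le2\Var_\nu\sqrt L\le6\,E_\rho|\nabla\log L|^2 .
\end{align}
Suppose that a log-concave law $\pi$ on $\RR$ is within total variation distance $1/4$ of a standard law. Then $\pi([-2,2])\ge1/2$, so its density is somewhere at least $1/8$. By the first bound in \eqref{std} its variance is at most $64$. Hence
\begin{align}
\label{oned}
C_P(\pi)\le768,\qquad\int y^2\,d\pi\le C.
\end{align}
A density $e^{-V}$ on $\RR^m$ is \emph{regular} if $V$ is smooth and $\alpha\,\Id\preceq D^2V\preceq\alpha^{-1}\Id$ for some $\alpha>0$. No estimate below depends on $\alpha$.

\paragraph{Two halves}
Let $B$ be the matrix with columns $b_j$, and $B_J$ the matrix with columns $b_j$, $j\in J$. We will reduce to the situation
\begin{align}
\label{frame}
\Id\preceq BB^T\preceq2\,\Id,\qquad|b_j|^2\le\varepsilon\ \text{ for all }j,\qquad\varepsilon\log^2(2d)\le2c_* .
\end{align}
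The matrix Chernoff bound \cite{Tr} says that if $D_j$ are independent positive semidefinite $d\times d$ matrices with $\|D_j\|\le\varepsilon$ and $\sum_jED_j\succeq m\,\Id$, then
\begin{align}
\label{chernoff}
P\Bigl(\sum_jD_j\succeq\frac m2\,\Id\Bigr)\ge1-d\,e^{-m/(8\varepsilon)}.
\end{align}
Applied to a uniformly random subset and to its complement, it shows that under \eqref{frame} there is a partition
\begin{align}
\label{halves}
[N]=N_1\cup N_2,\qquad B_{N_i}B_{N_i}^T\succeq\tfrac14\Id,\quad i=1,2.
\end{align}

\paragraph{Conditioning at the mode}
The next statement is the core of the paper. The vector $W$ will encode the convex set.

\begin{Proposition}[Smoothed constraints]
\label{prop}
Let $Y_1,\dots,Y_N$ be independent with standard regular densities, and assume \eqref{frame}. Let $W$ be a bounded log-concave random vector in $\RR^d$, possibly constant, and let $Z$ be centered Gaussian with covariance $s\,\Id$, $s>0$. Assume that $Y,W,Z$ are independent, and let $w_s$ be the mode of $BY+W+Z$. Then for every $A\subset[N]$,
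\[
\Hel\bigl(P(Y_A\in\cdot\mid BY+W+Z=w_s),\,P(Y_A\in\cdot)\bigr)\le C\,\|B_A^TB_A\|_{\HS}.
\]
\end{Proposition}

The density of $BY+W+Z$ is log-concave and real analytic, so the mode is unique. It is therefore continuous in $s$.

\begin{proof}[Proof of Theorem \ref{thm1}]
The second inequality in \eqref{main} holds because $\|\Gamma_A\|_{\HS}\le\tr\Gamma_A$. For the first, let $Y_j$ be the standardization of $X_j^\theta$, with density $f_j$. After an affine change of coordinates in $\RR^d$ we have $S^\theta=BY$, $BB^T=\Id$ and $\Gamma=B^TB$. We may assume $\|\Gamma_A\|\le1/2$, and then the $b_j$ with $j\notin A$ span $\RR^d$.

In the case of a set we may take $\cC$ open. The conditioned law is then the law of $Y$ weighted by $g(BY)$, where $g(u):=e^{-\theta\cdot u}\one\{u\in\cC\}$. For $J=[N]$ and $J=A^c$ put $p_J(z):=Eg(B_JY_J-z)$. In the case of a point, let $p_J(z)$ be the density of $B_JY_J$ at $R+z$. In both cases $p_J$ is finite and log-concave, and $p:=p_{[N]}$ is proportional to $e^{\theta\cdot z}\Pi(z)$. So $p$ is positive near $0$ and maximal at $0$. The conditioned density of $Y_A$ is
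\begin{align}
\label{dens}
\frac{p_{A^c}(-B_Ay)}{p(0)}\prod_{j\in A}f_j(y_j).
\end{align}
The conditioned law of $Y$ is carried by the interior of the support of $Y$. Hence \eqref{dens} is carried by those $y$ for which $-B_Ay$ is interior to $\{p_{A^c}>0\}$.

We now approximate. In the case of a point let $W^k:=-R$. In the case of a set let $-W^k$ have density proportional to $g_k(u):=g(u)\one\{|u|\le k\}$. Take $Z^k$ Gaussian with covariance $s_k\Id$, $s_k\to0$, and $Y_j^k$ with standard regular densities converging to $f_j$ in $L^1$ and almost everywhere. Such densities are obtained by convolving with a narrow Gaussian, multiplying by a wide one, and standardizing. Let $p_J^k$ be the density of $B_JY^k_J+W^k+Z^k$, multiplied by $\int g_k$ in the case of a set.

In the case of a point $p_J^k\to p_J$ in $L^1$. In the case of a set $g_k$ is bounded, so we can choose $Y^k$ and $s_k$ such that $\sup_z|p_J^k(z)-Eg_k(B_JY_J-z)|\le1/k$. Then $p_J^k\to p_J$ pointwise, by monotone convergence. In both cases log-concavity makes the convergence locally uniform in the interior of $\{p_J>0\}$.

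Let $z_k$ minimize $|z|^2-\log p^k(z)$. The limit of these convex functions has a strict minimum at $0$. Therefore $z_k\to0$ and
\[
t_k:=-\nabla\log p^k(z_k)=-2z_k\to0 .
\]
Tilt $Y_j^k$ by $t_k\cdot b_j$ and $W^k$ by $t_k$, and keep $Z^k$. The sum for the tilted system has mode $z_k-s_kt_k$. Completing the square shows that the tilted system conditioned on this value gives the same law for $Y^k$ as the original system conditioned on $z_k$.

By \eqref{std}, the tilted laws converge in total variation to those of the $Y_j$, and their variances tend to one. So for large $k$ Proposition \ref{prop} applies, after we standardize the variables, absorb their means in $W^k$, and dilate $\RR^d$ by $\sqrt{3/2}$. The conditioned density of $Y_A^k$ converges to \eqref{dens} almost everywhere on the set that carries \eqref{dens}. By Scheff\'e's lemma it converges in $L^1$, and \eqref{main} follows.
\end{proof}

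\begin{proof}[Proof of Theorem \ref{thm2}]
Standardize as above, so that $S^\theta=BY$, $BB^T=\Id$ and $R=0$. Let $e^{-\psi}$ be the density of $BY$. By \eqref{halves} it is a convolution of two bounded densities, hence continuous.

For $|h|\le c/\sqrt\varepsilon$ let $Y_j^h$ be the tilt of $Y_j$ by $h\cdot b_j$. By \eqref{std}, all these tilts have variances in $[1/2,2]$. Integrating along the ray from $0$ to $h$ gives
\begin{align}
\label{drift}
h\cdot E(BY^h)\ge|h|^2/2 .
\end{align}
The projection $\Gamma^h$ of the tilted system satisfies $\|\Gamma^h_A\|_{\HS}\le4\|\Gamma_A\|_{\HS}$ for all $A$. So Theorem \ref{thm1} applies to it, once $c_*$ is divided by $4$.

Let $w$ be a mode of $BY^h$. It is interior to the support, by continuity of the density. By Theorem \ref{thm1}, the law of $Y_j$ given $BY=w$ is within Hellinger distance $C\Gamma_{jj}$ of the law of $Y_j^h$. By \eqref{oned} and the Cauchy--Schwarz inequality, their means differ by at most $C\Gamma_{jj}$. Multiplying by $b_j$ and summing, we get
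\[
|w-E(BY^h)|\le C\sqrt\Xi .
\]
With \eqref{drift}, this gives $h\cdot w>0$ when $|h|=r:=C'\sqrt\Xi$, for a large universal $C'$. The hypothesis $\varepsilon\,\Xi\le c_*$ ensures that $r\le c/\sqrt\varepsilon$.

Let $h_0$ be a subgradient of $\psi$ at $0$. Suppose $|h_0|>r$ and take $h=rh_0/|h_0|$. Since $h$ is a subgradient of $\psi$ at $w$, we have $(h-h_0)\cdot w\ge0$. This contradicts $h\cdot w>0$, so $|h_0|\le r$. By Theorem \ref{thm1}, the law of $Y_A$ given $BY=0$ is within $C\|\Gamma_A\|_{\HS}$ of the law of $Y_A^{h_0}$. By \eqref{std} and subadditivity of $\Hel^2$ over products, the latter is within $C|B_A^Th_0|\le C\sqrt{\|\Gamma_A\|\,\Xi}$ of the law of $Y_A$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The rescaled matrix has the law of $n^2$ independent exponentials $X_{ij}$ of mean one, conditioned on all row and column sums being $n$. Here $d=2n-1$. Averaging over permutations of the rows and of the columns, we find a Boltzmann multiplier with $\theta\cdot S=t\sum_{ij}X_{ij}$. By homogeneity of volume, $q(\lambda R)$ is proportional to $\lambda^{(n-1)^2}e^{-\lambda n^2}$, whence $t=(2n-1)/n^2$.

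The tilted variables are exponential with rate $1-t$. So $\Gamma$ is the projection on the span of the indicators of the rows and of the columns. It is dominated by the sum of the projections on these two families, which gives $\varepsilon\le2/n$ and $\|\Gamma_A\|_{\HS}\le2k^{3/2}/n$ for the block $A$. Changing the rate of $k^2$ exponentials from $1-t$ to $1$ costs at most $Ck/n$ in Hellinger distance. Theorem \ref{thm1} gives the upper bound for large $n$, and for bounded $n$ it is trivial.

For the converse let $k\ge2$, and suppose that $\Delta=\Delta_{n,k}$ is small. Let $\mu$ and $\nu$ be the two laws, and put
\[
F:=\sum_{i\le k}\ \sum_{j,l\le k,\ j\ne l}(X_{ij}-1)(X_{il}-1).
\]
Then $E_\nu F=0$ and $E_\nu F^2=2k^2(k-1)$. The entries of a conditioned row are exchangeable with constant sum, so
\[
E_\mu F=-\frac{k^2(k-1)}{n-1}\Var_\mu X_{11}\le-ck^3/n .
\]
Both laws are log-concave, so $EF^4\le C(EF^2)^2$ under each of them \cite{CW}. By Cauchy--Schwarz, $|E_\mu F^2-E_\nu F^2|\le C\sqrt\Delta\,(E_\mu F^2+E_\nu F^2)$, and therefore $E_\mu F^2\le Ck^3$. A second use of Cauchy--Schwarz gives $|E_\mu F|\le C\sqrt\Delta\,k^{3/2}$. Thus $k^{3/2}/n\le C\sqrt\Delta$.
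\end{proof}

\section{Hessian bounds and Poincar\'e inequalities}
\label{sec4}

This section is devoted to Proposition \ref{prop}, whose hypotheses we keep. Let $f_j=e^{-V_j}$ be the density of $Y_j$. Write $\nu$ for the unconditioned law and $\mu$ for the law given $BY+W+Z=w_s$.

For $J\subset[N]$ let $e^{-\psi_J}$ be the density of $B_JY_J+W+Z$, and put $\psi:=\psi_{[N]}$. The function $\psi_J$ is smooth and convex, and differentiation gives
\begin{align}
\label{tweedie}
D^2\psi_J(w)=s^{-1}\Id-s^{-2}\Cov(Z\mid B_JY_J+W+Z=w).
\end{align}
For $I\subset[N]$, the marginal $\mu_I$ of $Y_I$ is regular, and its density with respect to $\nu_I$ is the log-concave function
\[
L_I(y)=\exp\bigl(\psi(w_s)-\psi_{I^c}(w_s-B_Iy)\bigr).
\]
Put
\begin{align}
\label{GH}
G^I:=\nabla\log L_I,\qquad H^I(y):=D^2\psi_{I^c}(w_s-B_Iy),\qquad\text{so that}\quad DG^I=-B_I^TH^IB_I .
\end{align}
Differentiating $e^{-\psi(w)}=E_\nu e^{-\psi_{I^c}(w-B_IY_I)}$ at the mode, we find
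\begin{align}
\label{center}
E_\mu G^I=B_I^T\nabla\psi(w_s)=0 .
\end{align}
This identity is the reason for the choice of tilt. In view of \eqref{hel}, it remains to bound $H^I$ and the Poincar\'e constant of $\mu_I$.

\subsection{Mixture of uniform measures}

Given $(Y,W,Z)$, let $U_j$ be independent and uniform on $(0,f_j(Y_j))$. We do this under both $\nu$ and $\mu$. Under $\nu$ and given $U$, the $Y_j$ are independent and uniform on the bounded intervals $\{f_j>U_j\}$. Let $r_j$ be the distance from $Y_j$ to the complement of its interval; this is the room available to $Y_j$. Since $f_j\le1$,
\begin{align}
\label{room}
\nu(r_j<t)\le2t,\qquad t>0.
\end{align}
Define
\[
M_J:=\sum_{j\in J}r_j^2\,b_jb_j^T .
\]

\begin{Lemma}[Hessian bound]
\label{lemH}
If the $b_j$, $j\in J$, span $\RR^d$, then for all $w$,
\[
D^2\psi_J(w)\preceq16\,E_\nu\bigl(M_J^{-1}\bigm|B_JY_J+W+Z=w\bigr).
\]
\end{Lemma}

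\begin{proof}
Formula \eqref{tweedie} also holds conditionally on $(U,W)$, and conditioning decreases the covariance on average. So it suffices to prove the lemma given $(U,W)$. We may thus take $W=0$ and $Y_J$ uniform on a box $\Omega=\prod_j(m_j-\ell_j,m_j+\ell_j)$. We write $B$ for $B_J$.

Let $\tau_j(y_j):=\ell_j^{-2}\bigl(\ell_j^2-(y_j-m_j)^2\bigr)^2$. On $\Omega$ we have $\tau_j\ge r_j^2$ and $(\tau_j')^2\le16\tau_j$. Put $T:=\diag(\tau_j)$, fix $e\in\RR^d$, and define the following functions of $y$:
\[
x:=(BTB^T+s\,\Id)^{-1}e,\qquad v:=TB^Tx .
\]
Then $e-Bv=sx$. The field $v$ is smooth on the closed box, and $v_j$ vanishes on the two faces orthogonal to the $j$-th axis. Hence for small $|t|$ the map $y\mapsto y+tv(y)$ sends $\Omega$ injectively into itself. Change variables in the integral $\int_\Omega e^{-|w+te-By|^2/2s}dy$ and use Jensen's inequality. With $E_w$ the expectation given $BY+Z=w$, this gives
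\[
\psi_J(w+te)-\psi_J(w)\le E_w\Bigl(t\,Z\cdot x+\frac{t^2s}2|x|^2-\log\det(\Id+tDv)\Bigr).
\]
Add the same inequality for $-t$, divide by $t^2$ and let $t\to0$:
\begin{align}
\label{bbn}
e\cdot D^2\psi_J(w)e\le E_w\bigl(s|x|^2+\tr[(Dv)^2]\bigr).
\end{align}

Let $\Lambda:=\diag(\tau_j'\;b_j\cdot x)$ and $\Theta:=T^{1/2}B^T(BTB^T+s\,\Id)^{-1}BT^{1/2}$, so that $0\preceq\Theta\preceq\Id$. Differentiation gives
\[
Dv=\Lambda-TB^T(BTB^T+s\,\Id)^{-1}B\Lambda=T^{1/2}(\Id-\Theta)\Lambda\,T^{-1/2}.
\]
Therefore
\[
\tr[(Dv)^2]\le\|(\Id-\Theta)\Lambda\|_{\HS}^2\le\tr\Lambda^2\le16\,x\cdot BTB^Tx .
\]
The integrand in \eqref{bbn} is thus at most $16\,e\cdot x\le16\,e\cdot M_J^{-1}e$.
\end{proof}

\subsection{Room under the conditioned measure}

With $a,c_0$ as in \eqref{std}, fix
\[
\eta:=c_0a/4,\qquad c_1:=c_0^2a/128,\qquad K:=25000,
\]
and fix a partition \eqref{halves}. Call $I\subset[N]$ \emph{admissible} if $\|B_{I\cap N_i}\|^2\le c_1$ for $i=1$ or for $i=2$. The sets $N_1$ and $N_2$ are admissible. So is every $A$ with $\|B_A\|^2\le c_1$, and in particular every $A$ with at most $12$ elements. We say that $s$ is \emph{tame} if
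\begin{align}
\Var_\mu F(Y_I)&\le K&&\text{for all admissible $I$ and all $1$-Lipschitz $F$},\label{T1}\\
\|L_A-1\|_{L^2(\nu)}&\le\eta&&\text{for all $A$ with $|A|\le12$}.\label{T2}
\end{align}
We will show that every $s>0$ is tame. The constant $c_*$ is chosen after all other constants. By \eqref{frame}, a quantity such as $Cd^9e^{-c/\sqrt\varepsilon}$ is then at most $e^{-c/(2\sqrt\varepsilon)}$.

We use two known results. The first is due to E.~Milman \cite{Mi}: there is a universal $\kappa$ such that every log-concave probability $\rho$, in any dimension, satisfies
\begin{align}
\label{milman}
C_P(\rho)\le\kappa\,\sup\{\Var_\rho F:\ F\text{ is $1$-Lipschitz}\}.
\end{align}
So $C_P(\mu_I)\le\kappa K$ when $s$ is tame and $I$ is admissible. The second is matrix concentration under a Poincar\'e inequality \cite{ABY,HT}. If $\Phi$ is a Lipschitz function with values in the symmetric $d\times d$ matrices and $\sum_j(\partial_j\Phi)^2\preceq\beta^2\,\Id$, then
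\begin{align}
\label{matrix}
\rho\bigl(\|\Phi-E_\rho\Phi\|\ge t\bigr)\le Cd\,\exp\Bigl(-\frac{ct}{\beta\sqrt{C_P(\rho)}}\Bigr).
\end{align}

\begin{Lemma}
\label{lemM}
If $s$ is tame and $I$ is admissible, then
\[
E_\mu\bigl(\|H^I\|-C\bigr)_+^2\le e^{-c/\sqrt\varepsilon}.
\]
In particular $E_\mu\|H^I\|^2\le C$.
\end{Lemma}

\begin{proof}
Say that $\|B_{I\cap N_1}\|^2\le c_1$. Put $J:=N_1\setminus I$ and $\zeta:=\|M_J^{-1}\|$. We have $B_JB_J^T\succeq\frac18\Id$ and $M_{I^c}\succeq M_J$. Under $\mu$ and given $Y_I$, the other variables are conditioned on $B_{I^c}Y_{I^c}+W+Z=w_s-B_IY_I$. So Lemma \ref{lemH} gives $\|H^I\|\le16E_\mu(\zeta\mid Y_I)$. By Jensen's inequality it suffices to bound $E_\mu(\zeta-C)_+^2$. We do so with two tail estimates.

\emph{Moderate values.} Let $\chi(y):=(1-2|y|/a)_+$ and $\Phi:=\sum_{j\in N_1}\chi(Y_j)b_jb_j^T$. By \eqref{std} and \eqref{T2}, $E_\mu\chi(Y_j)\ge c_0a/2-\eta=c_0a/4$, so $E_\mu\Phi\succeq(c_0a/16)\Id$. Also $\sum_j(\partial_j\Phi)^2\preceq C\varepsilon\,\Id$. By \eqref{matrix} for $\mu_{N_1}$, we have $\Phi\succeq(c_0a/32)\Id$ outside an event of probability $Cde^{-c/\sqrt\varepsilon}$.

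If $|Y_j|\le a/2$ and $U_j<c_0$, then $r_j\ge a/2$. So, given $Y$, the events $\{r_j\ge a/2\}$ are independent and have probabilities at least $c_0\chi(Y_j)$. Applying \eqref{chernoff} conditionally on $Y$, we obtain
\[
\sum_{j\in N_1}\one\{r_j\ge a/2\}\,b_jb_j^T\succeq2c_1\Id
\]
outside an event of probability $Cde^{-c/\sqrt\varepsilon}$. Removing the indices in $I$ subtracts at most $c_1\Id$. Hence
\begin{align}
\label{tail1}
\mu\bigl(\zeta>4/(c_1a^2)\bigr)\le\delta:=Cd\,e^{-c/\sqrt\varepsilon}.
\end{align}

\emph{Large values.} Let $\xi_t:=\sum_j|b_j|^2\one\{r_j<t\}$. Since $M_J\succeq t^2(\frac18-\xi_t)\Id$, the event $\zeta>16/t^2$ implies $\xi_t>1/16$. On that event,
\[
\sum_{j_1,\dots,j_{12}\text{ distinct}}\ \prod_{l=1}^{12}|b_{j_l}|^2\one\{r_{j_l}<t\}\;\ge\;(\xi_t-11\varepsilon)^{12}\;\ge\;32^{-12}.
\]
By \eqref{T2}, \eqref{room} and Cauchy--Schwarz, the $\mu$-probability that twelve given $r_j$ are all less than $t$ is at most $2(2t)^6$. Since $\sum_j|b_j|^2\le2d$, Markov's inequality gives
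\begin{align}
\label{tail2}
\mu(\zeta>u)\le Cd^{12}u^{-3},\qquad u>0 .
\end{align}

From \eqref{tail1} and \eqref{tail2},
\[
E_\mu\bigl(\zeta-4/(c_1a^2)\bigr)_+^2\le\int_0^\infty2u\,\min(\delta,Cd^{12}u^{-3})\,du\le Cd^8\delta^{1/3}\le Cd^9e^{-c/\sqrt\varepsilon}.
\]
The lemma follows from \eqref{frame}.
\end{proof}

\begin{Lemma}[Score bounds]
\label{lemG}
If $s$ is tame and $I$ is admissible, then
\begin{align}
\Hel(\mu_I,\nu_I)&\le C\,\|B_I^TB_I\|_{\HS},\label{G1}\\
\sum_{j\in I}E_\mu\bigl(|G^I_j|-\tfrac1{20}\bigr)_+^2&\le e^{-c/\sqrt\varepsilon}.\label{G2}
\end{align}
\end{Lemma}

\begin{proof}
We have $0\preceq B_I^TH^IB_I\preceq\|H^I\|\,B_I^TB_I$, and the Hilbert--Schmidt norm is monotone on positive semidefinite matrices. By \eqref{center}, the Poincar\'e inequality, \eqref{GH} and Lemma \ref{lemM},
\[
E_\mu|G^I|^2\le\kappa K\,E_\mu\|B_I^TH^IB_I\|_{\HS}^2\le C\,\|B_I^TB_I\|_{\HS}^2 .
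\]
With \eqref{hel} this proves \eqref{G1}.

For \eqref{G2}, fix $j\in I$ with $b_j\neq0$ and let $F:=\pm G_j^I/|b_j|$. Then $E_\mu F=0$ and $|\nabla F|\le\sqrt2\,\|H^I\|$, so $E_\mu F^2\le C$. Let $F_k:=(F-kD)_+$, where $D$ is a large universal constant. For $k\ge1$ we have $\mu(F_k>0)\le1/2$, and hence $E_\mu F_k^2\le2\Var_\mu F_k$. The Poincar\'e inequality and Lemma \ref{lemM} give
\[
E_\mu F_k^2\le C\mu(F_k>0)+Ce^{-c/\sqrt\varepsilon}\le\frac C{D^2}E_\mu F_{k-1}^2+Ce^{-c/\sqrt\varepsilon},
\]
with $C$ independent of $D$. Choose $D^2\ge2C$ and iterate. This yields
\[
E_\mu(F-t)_+^2\le C\bigl(e^{-ct}+e^{-c/\sqrt\varepsilon}\bigr),\qquad t\ge0 .
\]
Take $t=1/(20|b_j|)\ge1/(20\sqrt\varepsilon)$, multiply by $|b_j|^2$ and sum over $j$ and over the two signs. The sum in \eqref{G2} is at most $Cde^{-c/\sqrt\varepsilon}$, and \eqref{frame} concludes.
\end{proof}

\subsection{Continuity in the noise}

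We show that the inequalities \eqref{T1} and \eqref{T2} improve themselves.

For a regular probability $\rho=e^{-\Psi}$ on $\RR^m$ and a vector field $v\in H^1(\rho;\RR^m)$ put
\[
Q_\rho(v):=E_\rho\bigl(\|Dv\|_{\HS}^2+v\cdot D^2\Psi\,v\bigr).
\]
Bochner's identity says that $Q_\rho(\nabla u)=E_\rho(\Delta u-\nabla\Psi\cdot\nabla u)^2$. We need two of its standard consequences \cite{He,Le}. First, if $F$ is Lipschitz and $u$ solves $\nabla\Psi\cdot\nabla u-\Delta u=F-E_\rho F$, then $v=\nabla u$ satisfies
\begin{align}
\label{boch1}
E_\rho(\nabla F\cdot v)=Q_\rho(v)=\Var_\rho F,\qquad E_\rho|v|^2\le C_P(\rho)\Var_\rho F .
\end{align}
Second, in dimension one every field is a gradient, and so
\begin{align}
\label{boch2}
E_\rho v^2\le C_P(\rho)\,Q_\rho(v)\qquad\text{for all }v\in H^1(\rho),\quad\text{if }m=1 .
\end{align}

\begin{Lemma}[Improved variance bound]
\label{lemP}
If $s$ is tame and $I$ is admissible, then $\Var_\mu F(Y_I)\le24576$ for every $1$-Lipschitz $F$.
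\end{Lemma}

\begin{proof}
Let $\rho:=\mu_I$, and let $\lambda>0$ be the supremum of $\Var_\rho F$ over $1$-Lipschitz $F$. Choose such an $F$ with $\Var_\rho F\ge\lambda/2$, and let $v$ be as in \eqref{boch1}. By \eqref{milman}, $E_\rho|v|^2\le\kappa\lambda^2$.

Let $\tilde v(y)$ be the nearest point to $v(y)$ in the ball of radius $4\kappa\lambda$ about the origin. The nearest point map is $1$-Lipschitz and multiplies each vector by a number in $[0,1]$. Hence $Q_\rho(\tilde v)\le Q_\rho(v)\le\lambda$. The Hessian of the potential of $\rho$ dominates $\diag(V_j'')$, so
\begin{align}
\label{P1}
\sum_{j\in I}E_\rho\bigl((\partial_j\tilde v_j)^2+V_j''\,\tilde v_j^2\bigr)\le\lambda .
\end{align}
Moreover $E_\rho|v-\tilde v|\le E_\rho|v|^2/(4\kappa\lambda)\le\lambda/4$, and therefore
\begin{align}
\label{P2}
E_\rho|\tilde v|\ge E_\rho(\nabla F\cdot\tilde v)\ge\lambda/4 .
\end{align}

Let $\pi_j$ be the law of $Y_j$ under $\rho$ given $Y_{I\setminus\{j\}}$. It is regular, and its potential has second derivative $V_j''+b_j\cdot H^Ib_j$. Its density with respect to $f_j$ has logarithmic derivative $G_j^I$. Let $\mathcal B_j$ be the event $\int(G_j^I)^2d\pi_j>1/100$, which depends only on $Y_{I\setminus\{j\}}$. Since $g^2\le\frac1{200}+2(|g|-\frac1{20})_+^2$, Markov's inequality and \eqref{G2} give
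\[
\sum_{j\in I}\rho(\mathcal B_j)\le Ce^{-c/\sqrt\varepsilon}.
\]
Outside $\mathcal B_j$, \eqref{hel} shows that $\pi_j$ is within distance $1/4$ of $f_j$, so $C_P(\pi_j)\le768$ by \eqref{oned}. There we apply \eqref{boch2} to $\pi_j$ and $\tilde v_j$. On $\mathcal B_j$ we use $|\tilde v|\le4\kappa\lambda$. Summing over $j$ and using \eqref{P1}, we obtain
\[
E_\rho|\tilde v|^2\le768\Bigl(\lambda+\varepsilon\,(4\kappa\lambda)^2E_\rho\|H^I\|\Bigr)+(4\kappa\lambda)^2\sum_{j\in I}\rho(\mathcal B_j)\le768\,\lambda+\frac{\lambda^2}{32}.
\]
The last step uses Lemma \ref{lemM} and the smallness of $c_*$. By \eqref{P2} the left side is at least $\lambda^2/16$. Thus $\lambda\le32\cdot768=24576$.
\end{proof}

\begin{Lemma}[Improved density bound]
\label{lemL}
If $s$ is tame and $|A|\le12$, then $\|L_A-1\|_{L^2(\nu)}\le\eta/2$.
\end{Lemma}

\begin{proof}
By \eqref{G1}, $\|L_A-1\|_{L^1(\nu)}\le C\varepsilon$. The function $\varphi:=-\log L_A$ is convex. Fix a small universal $\delta>0$. By \eqref{std}, the part of the cube $[-a,a]^A$ where $|\varphi|>\delta$ has Lebesgue measure at most $C\varepsilon/\delta$. So if $c_*$ is small, for each $y\in[-a/2,a/2]^A$ there is $z\in[-a/4,a/4]^A$ such that $|\varphi|\le\delta$ at the three points $y-z$, $y+z$ and $y+2z$. Convexity gives
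\[
-3\delta\le2\varphi(y+z)-\varphi(y+2z)\le\varphi(y)\le\tfrac12\bigl(\varphi(y-z)+\varphi(y+z)\bigr)\le\delta .
\]
By convexity along rays from the origin, $\varphi(y)\ge-C\delta(1+|y|)$ for all $y\in\RR^A$. For $\delta$ small enough, \eqref{std} then gives $E_\nu L_A^3\le C$. Finally,
\[
E_\nu(L_A-1)^2\le\bigl(E_\nu|L_A-1|\bigr)^{1/2}\bigl(E_\nu|L_A-1|^3\bigr)^{1/2}\le C\sqrt\varepsilon\le\eta^2/4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Let $k_s(u):=E\,e^{-|u-W|^2/2s}\le1$. The density of $Y$ under $\mu$ with respect to $\nu$ is
\[
L_{[N]}(y)=\frac{k_s(w_s-By)}{E_\nu k_s(w_s-BY)}.
\]
Since $w_s$ is the mode, the denominator is at least $E_\nu k_s(-BY)$, which tends to one as $s\to\infty$. Thus $\sup_yL_{[N]}(y)\to1$. It follows that $L_{[N]}\to1$ in $L^2(\nu)$, and that $\Var_\mu F\le2\Var_\nu F\le24$ for all $1$-Lipschitz $F$ when $s$ is large. So all large $s$ are tame.

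The density $L_{[N]}(y)$ is continuous in $s$, and it is uniformly bounded for $s$ in compact subsets of $(0,\infty)$. By dominated convergence it is continuous in $s$ as an element of $L^2(\nu)$ and of $L^1((1+|y|^2)\nu)$. Hence the left side of \eqref{T2}, and the supremum over $F$ of the left side of \eqref{T1}, are continuous in $s$. There are finitely many sets $I$ and $A$. The set of tame $s$ is therefore closed in $(0,\infty)$, and by Lemmas \ref{lemP} and \ref{lemL} it is also open. So every $s>0$ is tame.

If $A$ is admissible, the proposition is \eqref{G1}. If it is not, then $\|B_A^TB_A\|_{\HS}\ge\|B_A\|^2>c_1$, and the bound holds because $\Hel\le\sqrt2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABY} R.~Aoun, M.~Banna and P.~Youssef. Matrix Poincar\'e inequalities and concentration. \emph{Adv. Math.} 371 (2020), 107251.

\bibitem{AL} M.~Arnese and D.~Lacker. Approximate independence of typical marginals of high-dimensional probability measures. arXiv:2611.07460.

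\bibitem{ABBN} S.~Artstein, K.~Ball, F.~Barthe and A.~Naor. On the rate of convergence in the entropic central limit theorem. \emph{Probab. Theory Related Fields} 129 (2004), 381--390.

\bibitem{BBN} K.~Ball, F.~Barthe and A.~Naor. Entropy jumps in the presence of a spectral gap. \emph{Duke Math. J.} 119 (2003), 41--63.

\bibitem{BH} A.~Barvinok and J.~A.~Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. \emph{Adv. in Appl. Math.} 45 (2010), 252--289.

\bibitem{Bo} S.~G.~Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27 (1999), 1903--1921.

\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. \emph{Math. Res. Lett.} 8 (2001), 233--248.

\bibitem{CF} E.~Cator and P.~A.~Ferrari. Gibbs conditioning principle for log-concave independent random variables. \emph{Markov Process. Related Fields} 32 (2026), 63--77. arXiv:2512.24910.

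\bibitem{CDS} S.~Chatterjee, P.~Diaconis and A.~Sly. Properties of uniform doubly stochastic matrices. arXiv:1010.6136.

\bibitem{Cs} I.~Csisz\'ar. Sanov property, generalized $I$-projection and a conditional limit theorem. \emph{Ann. Probab.} 12 (1984), 768--793.

\bibitem{DZ} A.~Dembo and O.~Zeitouni. Refinements of the Gibbs conditioning principle. \emph{Probab. Theory Related Fields} 104 (1996), 1--14.

\bibitem{DF} P.~Diaconis and D.~A.~Freedman. Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. \emph{J. Theoret. Probab.} 1 (1988), 381--410.

\bibitem{GV} F.~Gamboa and M.~Venker. Limit theorems under several linear constraints. arXiv:2503.13361.

\bibitem{He} B.~Helffer. Remarks on decay of correlations and Witten Laplacians, Brascamp--Lieb inequalities and semiclassical limit. \emph{J. Funct. Anal.} 155 (1998), 571--586.

\bibitem{HT} D.~Huang and J.~A.~Tropp. From Poincar\'e inequalities to nonlinear matrix concentration. \emph{Bernoulli} 27 (2021), 1724--1744.

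\bibitem{Le} M.~Ledoux. Logarithmic Sobolev inequalities for unbounded spin systems revisited. \emph{S\'eminaire de Probabilit\'es XXXV}, Lecture Notes in Math. 1755 (2001), 167--194.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30 (2007), 307--358.

\bibitem{LM} H.~Lyu and S.~Mukherjee. Large random matrices with given margins. arXiv:2407.14942.

\bibitem{Mi} E.~Milman. On the role of convexity in isoperimetry, spectral gap and concentration. \emph{Invent. Math.} 177 (2009), 1--43.

\bibitem{Tr} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12 (2012), 389--434.

\end{thebibliography}

\end{document}
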